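# Contiguity for Sums of Randomly Rotated Matrices

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Adding independently rotated symmetric matrices is the basic operation of free probability. It is also the matrix counterpart of building a random regular graph from random matchings and permutations. The limiting eigenvalue density of such a sum is well understood. The joint law of all the eigenvalues (the "randomized Horn problem") is not, and for real matrices no tractable formula for it is known. Could some function of the eigenvalues reliably reveal how the sum was built, or reveal a spike too weak to create an outlier?

In this paper I show that, apart from the trace, none can. The result holds for a class of regular summands whose sum has a limiting spectrum on one interval, with square-root edges and no outliers. Once its trace is removed, such a sum is mutually contiguous with the traceless part of a deterministic function of a GOE matrix. The proof also identifies the limiting likelihood ratio. As consequences, Wein's non-detection theorem for spiked GOE matrices [Wei16] extends to this noise, and the contiguity theorems for random regular graphs [Jan95, GJKW02] have exact analogues for Haar orthogonal matrices.

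## 2 Free Sum Model

Fix $d\ge2$. A "free sum" is a matrix
$$H=A_1+\dots+A_d,\qquad A_i=O_iD_iO_i^\top,$$
where the $D_i$ are deterministic real diagonal $n\times n$ matrices and the $O_i$ are independent Haar orthogonal matrices. We assume that the $D_i$ have bounded norm and that their eigenvalue distributions converge to measures $\mu_i$. Let $\mu=\mu_1\boxplus\dots\boxplus\mu_d$ be the free convolution, and let $g(z)=\int(z-x)^{-1}d\mu(x)$.

**Theorem 2.1** ([Voi91, CŚ06, BN11]). *The eigenvalue distribution of $H$ converges to $\mu$. Suppose that the extreme eigenvalues converge to the ends $e_-<e_+$ of the support of $\mu$. Let $x$ be a unit vector independent of $H$, and put $\lambda_c=1/g(e_+)$.*

- *If $0\le\lambda\le\lambda_c$, the top eigenvalue of $H+\lambda xx^\top$ converges to $e_+$.*
- *If $\lambda>\lambda_c$, it converges to a larger limit.*

More is known for two regular summands. This includes rigidity [BES20b], universality of bulk statistics [CL19] and, for unitary rotations, the Tracy–Widom law [JP21]. These results do not control arbitrary events involving all $n$ eigenvalues. See [CMZ19] for the exact formulas that are available.

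To state our assumptions we need the subordination functions $\omega_i$ [Bia98]. Put $F=1/g$, and let $g_i$ be the transform of $\mu_i$. The $\omega_i$ are analytic off the real line, preserve each half-plane, behave like $z$ at infinity, and satisfy
$$g=g_i\circ\omega_i,\qquad \sum_i\omega_i=z+(d-1)F. \tag{1}$$
Define
$$q_i(z;x)=\frac{F(z)}{\omega_i(z)-x}-1,\qquad \alpha_i(z,z')=\int q_i(z;x)q_i(z';x)\,d\mu_i(x)=\frac{F(z)-F(z')}{\omega_i(z)-\omega_i(z')}-1 .$$
Let $\Lambda(z,z')$ be the $d\times d$ matrix with entries $\alpha_j1_{i\ne j}$, and let
$$\Theta(z,z')=\det(I-\Lambda)=\prod_i(1+\alpha_i)\Big(1-\sum_i\frac{\alpha_i}{1+\alpha_i}\Big). \tag{2}$$

**Definition 2.2.** The compactly supported measures $\mu_1,\dots,\mu_d$ are *regular* if the following hold.

- **(R1)** $\sum_i(1-\max_x\mu_i\{x\})>1$.
- **(R2)** $\mu$ is supported on an interval $J=[e_-,e_+]$, with density comparable to $\sqrt{(x-e_-)(e_+-x)}$. We parametrize the complement of $J$ by $z=\frac{e_++e_-}2+\frac{e_+-e_-}4(w+w^{-1})$, $|w|>1$.
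- **(R3)** As functions of $w$, the $\omega_i$ are analytic near $\{|w|\ge1\}$, and $\Omega_i=\omega_i(\{|w|\ge1\})$ is disjoint from the support of $\mu_i$.
- **(R4)** $\Theta/(1-1/ww')$ is analytic and zero-free near $\{1\le|w|,|w'|\le\infty\}$.

**Lemma 2.3.** *The measures are regular in each of the following cases.*

(a) *Each $\mu_i$ has a density on an interval $[a_i,b_i]$ comparable to $(x-a_i)^{s_i}(b_i-x)^{t_i}$, with $s_i,t_i\in(-1,1)$.*

(b) *There are $k$ arcsine laws on $[-2,2]$ and $\ell$ uniform laws on $\{\pm1\}$, with $2k+\ell\ge3$.*

This is proved in Section 4.5.

**Definition 2.4.** The matrices $D_i$ are *admissible* if there is a constant $C_0$ such that $\|D_i\|\le C_0$, the eigenvalues of $D_i$ are at distance at least $1/C_0$ from $\Omega_i$, and
$$\Big|\operatorname{Tr}f(D_i)-n\int f\,d\mu_i\Big|\le C_0\|f\|_{C^3}\quad\text{for all }f .$$

For example, the eigenvalues of $D_i$ may be the quantiles of $\mu_i$.

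Let $\varphi:J\to[-2,2]$ be the increasing map that sends $\mu$ to the semicircle law. By (R2) and (R3), the density of $\mu$ in the variable $\theta=\arg w$ is analytic, with double zeros at $0,\pi$ and no other zeros. The same is true of the semicircle law. Taking cube roots of the distribution functions near these zeros shows that
$$\varphi(z(e^{i\theta}))=2\cos\kappa(\theta)$$
for an odd analytic diffeomorphism $\kappa$ of the circle. So $\varphi$ is analytic near $J$, with positive derivative. We extend it to a smooth diffeomorphism of $\mathbb R$.

## 3 Contiguity

Let $G=W/\sqrt n$, where $W$ is a GOE matrix with off-diagonal variance 1. Write $\operatorname{tr}=\frac1n\operatorname{Tr}$ and $M^\circ=M-(\operatorname{tr}M)I$. The trace of $H$ is deterministic, so we randomize it with an independent standard Gaussian $\xi$ and put $\hat H=H+\frac\xi nI$. We compare

- $\mathbb P_n$: the law of $Y=\varphi(\hat H)$,
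- $\mathbb Q_n$: the law of $G$.

**Definition 3.1.** We write $\mathbb P_n\triangleleft\mathbb Q_n$ if every sequence of events with $\mathbb Q_n$-probability $o(1)$ has $\mathbb P_n$-probability $o(1)$. The sequences are *mutually contiguous* if also $\mathbb Q_n\triangleleft\mathbb P_n$.

The role that short cycles play in [Jan95] is played here by Chebyshev traces. Let $T_m(w+w^{-1})=w^m+w^{-m}$, and for $m\ge1$ put
$$Z_m(X)=\operatorname{Tr}T_m(X)+n1_{m=2}-1_{m\text{ even}} .$$
Let $\delta_i(z)=\operatorname{Tr}(\omega_i(z)-D_i)^{-1}-ng(z)$. Using contours around $J$, define
$$b_n(f)=\frac1{2\pi i}\oint f(z)\Big(\sum_j\delta_j\frac{d\omega_j}{dz}+\frac12\frac d{dz}\log\Theta(z,z)\Big)dz,$$
$$\sigma(f,h)=-\frac2{(2\pi i)^2}\oint\!\!\oint f'(z)h'(z')\log\Theta(z,z')\,dz\,dz' .$$
With $f_m=T_m\circ\varphi$, set
$$\beta_m=b_n(f_m)-1_{m\text{ even}},\qquad \Sigma_{jm}=\sigma(f_j,f_m)+\int f_j'\,d\mu\int f_m'\,d\mu .$$
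Let $\ell_{n,k}$ be the density of the first $k$ coordinates of $\mathcal N(\beta,\Sigma)$ with respect to $\bigotimes_{m\le k}\mathcal N(0,2m)$.

**Theorem 3.2** (main). *Suppose that the $\mu_i$ are regular and the $D_i$ are admissible. Then $\mathbb P_n$ and $\mathbb Q_n$ are mutually contiguous, and for every $\delta>0$,*
$$\lim_{k\to\infty}\limsup_{n\to\infty}\ \mathbb Q_n\Big(\Big|\frac{d\mathbb P_n}{d\mathbb Q_n}-\ell_{n,k}(Z_1,\dots,Z_k)\Big|>\delta\Big)=0 .$$
*In particular, $H^\circ$ and $\varphi^{-1}(G)^\circ$ are mutually contiguous.*

So every property that the GOE spectrum has with probability $1-o(1)$ passes to $Y$, at any scale. For instance, the smallest of all the eigenvalue gaps of $H$ has order $n^{-3/2}$, because this holds for the GOE [FTW19].

The matrix $\varphi^{-1}(G)$ depends on the summands only through $\mu$. This gives two corollaries.

**Corollary 3.3.** *Under the same assumptions, let $x$ be uniform on the unit sphere and independent of $H$. If $0\le\lambda<\lambda_c$, then $(H+\lambda xx^\top)^\circ$ and $H^\circ$ are mutually contiguous. Hence no test that ignores the trace detects the spike with probability $1-o(1)$.*

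For tests based on the centered eigenvalues, this holds for every prior on $x$. The threshold is sharp by Theorem 2.1. We do not treat $\lambda=\lambda_c$. For GOE noise the corresponding result is in [MRZ15, Wei16, PWBM18].

**Corollary 3.4.** *Let $H_{k,\ell}$ be the sum of $k$ matrices $O+O^\top$, with $O$ Haar orthogonal, and $\ell$ reflections in uniformly random subspaces of dimension $\lfloor n/2\rfloor$, all independent. If $2k+\ell=2k'+\ell'\ge3$, then $H_{k,\ell}^\circ$ and $H_{k',\ell'}^\circ$ are mutually contiguous.*

Here orthogonal matrices replace permutations and reflections replace perfect matchings. Removing the trace corresponds to excluding loops.

## 4 Proof of Main Result

The proof has three parts. A second moment bound shows that a Gaussian component erases everything except a few traces. We then show that $Y$ has such a component, up to a small error in total variation. Finally we compute the law of the traces. No local law is used.

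The closest earlier conclusions are the approximate transport maps of [FG16], which apply to perturbative multi-matrix models. A connection between Gaussian noise, invariance and low-degree polynomials also appears in [CL26].

Let $X_\tau$ be the Ornstein–Uhlenbeck process on symmetric matrices started at $X$. Thus $X_\tau$ has the law of $e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,G$. Its generator is $\mathcal G=\frac2n\Delta-\langle X,\nabla\rangle$, and its semigroup is $\mathsf P_\tau$. "Overwhelming probability" means $1-O(n^{-k})$ for every $k$.

**Lemma 4.1.** *Let $Y$ be any random symmetric matrix with an orthogonally invariant law $\mathbb P_n$. Suppose that:*

(i) *For every $\varepsilon>0$ there is a random $X$ with $\|X\|=O(1)$ such that the law of $X_t$, at $t=n^{-\varepsilon}$, is within $O(1/n)$ of $\mathbb P_n$ in total variation.*

(ii) *There are $c>0$ and sets $\mathcal E$ with $\mathbb P_n(\mathcal E)=1-O(n^{-1/2})$ on which $|Z_m|\le m^2\log n$ for all $m\le n^c$. Moreover $\mathbb E[Z_m(Y)1_{\mathcal E}]\to0$ whenever $m\to\infty$ with $m\le n^c$.*

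*Then for every $\delta>0$ there are polynomials $p_n$ in $(Z_m)_{m\le n^\delta}$ with $\|\mathbb P_n-p_n\mathbb Q_n\|_{TV}\to0$.*

### 4.1 Proof of Lemma 4.1

We may assume $c\le1/100$. Put $M_1=\lfloor n^c\rfloor$, $r_\tau=\max(r-\tau,0)$, and
$$|X|_{r,M}=\max_{1\le j\le M}e^{-jr}|Z_j(X)| .$$

**Lemma 4.2.** *Let $X$ be deterministic with $\|X\|\le C$, let $0\le r\le1$, and put $\Delta_m(\tau)=e^{-mr_\tau}(Z_m(X_\tau)-e^{-m\tau}Z_m(X))$.*

(a) *If $M\le M_1$ and $|X|_{r,M-1}\le n^{0.6}$, then with overwhelming probability $|\Delta_m(\tau)|\le n^{0.55}$ for all $m\le M$ and $\tau\le n$.*

(b) *If $|X|_{r,M_1}\le n^{0.6}$, there is an event $\mathcal F$ of overwhelming probability such that, for all $m\le M_1/2$ and $\tau\le n$,*
$$|\Delta_m(\tau)|1_{\mathcal F}\le2m\log n+\tfrac12|X|_{r,m},\qquad |\mathbb E[\Delta_m(\tau)1_{\mathcal F}]|\le \frac{Cm^4}n\big(m\log n+|X|_{r,m}\big)^2 .$$

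*Proof.* Let $U_{m-1}=T_m'/m$ and $u_j=\operatorname{Tr}U_j(X)$. We use the identities
$$T_m=U_m-U_{m-2},\qquad xU_{m-1}=U_m+U_{m-2},\qquad U_{m-1}^2=\sum_{j<m}U_{2j},$$
$$\frac{U_{m-1}(x)-U_{m-1}(y)}{x-y}=\sum_{j+k=m-2}U_j(x)U_k(y).$$
In terms of the eigenvalues $x_k$,
$$\mathcal G\operatorname{Tr}f=\frac1n\sum_{k,l}\frac{f'(x_k)-f'(x_l)}{x_k-x_l}+\frac1n\sum_kf''(x_k)-\sum_kx_kf'(x_k).$$
Hence
$$\mathcal GZ_m=-mZ_m+N_m,\qquad N_m=\frac mn\sum_{\substack{j+k=m-2\\ j,k\ge1}}u_ju_k+\frac mn\sum_{\substack{1\le j\le m-2\\ j\equiv m\ (2)}}(j+1)u_j . \tag{3}$$
By Itô's formula,
$$\Delta_m(\tau)=e^{-mr_\tau}\int_0^\tau e^{-m(\tau-s)}(N_m\,ds+dB_m),\qquad d\langle B_m\rangle=4m^2\operatorname{tr}U_{m-1}(X_s)^2\,ds .$$
Note that $r_s-(\tau-s)\le r_\tau$.

If $1+|X_s|_{r_s,m-1}\le B$, then $|u_j|\le jBe^{jr_s}$ for $1\le j<m$. The drift then contributes at most $Cm^4B^2/n$ to $\Delta_m$.

For (a), stop when $|X_s|_{r_s,M-1}$ reaches $2n^{0.6}$ or $\|X_s\|$ reaches $C+3$. With overwhelming probability the latter does not occur. For bounded $x$ we have $|U_{m-1}(x)|\le Cm(3+T_j(x))$, where $j$ is the largest even number below $m$. So before stopping, $d\langle B_m\rangle\le Cm^4ne^{2mr_s}ds$.

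Apply the exponential martingale inequality to $\int_0^\tau e^{ms}dB_m$, with a union bound over time intervals of length $1/m$. The martingale contributes at most $m^2\sqrt n\log n$, with overwhelming probability. Thus $|\Delta_m|\le n^{0.55}$ up to the stopping time, which is therefore not reached.

For (b), use the same stopping time with $M_1$ in place of $M-1$. The formula for $U_{m-1}^2$ now gives $d\langle B_m\rangle\le Cm^2e^{2mr_s}ds$ for $m\le M_1/2$. So the martingale contributes at most $m\log n$.

Take $B=1+\sup_\tau|X_\tau|_{r_\tau,m}\le3n^{0.6}$. The drift bound is $o(B)$, so $B\le2(|X|_{r,m}+m\log n)$. This gives the first inequality. The second follows because the stopped martingale contribution has mean zero and $L^2$ norm $O(m)$. ☐

Apply (b) with $r=0$ to the diagonal matrix of semicircle quantiles, for which $|Z_j|\le Cj$. By time $n-1$ the process is within $e^{-\Omega(n)}$ of equilibrium. So with overwhelming probability, a stationary process satisfies
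$$|Z_j|\le3j\log n\qquad(j\le M_1/2) \tag{4}$$
throughout a unit time interval.

Now fix $\varepsilon$ much smaller than $c$ and $\delta$, and take $X$ and $t$ from (i).

**Step 1: the traces of $X$.** Call $X$ good if $\mathbb P(X_t\in\mathcal E\mid X)\ge\frac12$. This has probability $1-O(n^{-1/2})$. For good $X$, induction on $M$ using part (a) with $r=t$ gives $|X|_{t,M_1}\le n^{0.6}$. Part (b) then gives
$$|X|_{t,m}\le6m^2\log n\qquad(m\le M_1/2). \tag{5}$$

Let $m$ be the least even integer above $3t^{-1}\log n$. The expectation bound in (b), together with (ii) and (5), shows that $\mathbb E[e^{-mt}Z_m(X)1_{\rm good}]\to0$. The variable
$$e^{-mt}\operatorname{Tr}(T_m(X)+2)=e^{-mt}Z_m(X)+o(1)$$
is nonnegative, and it is at least $1/e$ if $\|X\|\ge2\cosh(t-1/m)$. Hence $\|X\|<2\cosh(t-1/m)$ with probability $1-o(1)$. In that case $|Z_j(X)|\le4ne^{j(t-1/m)}$ for every $j$.

Put $s=n^{-2\varepsilon}$ and $r=t-s$. Use (5) for $j\le1/s$ and the last bound for $j>1/s$. This gives $|X|_{r,M_1}\le n^{5\varepsilon}$. By (b), with probability $1-o(1)$,
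$$|Z_j(X_\tau)|\le jn^{6\varepsilon}\qquad(j\le M_1/2,\ r\le\tau\le t). \tag{6}$$

**Step 2: rough locations.** Taking $j$ even and close to $M_1/2$ in (6) gives $\|X_\tau\|\le2+C(\log n/M_1)^2$.

Let $f$ satisfy $\|f\|_{C^k}\le C_k\ell^{-k}$ for all $k$, where $M_1^{-1/2}\le\ell\le1$. By Jackson's theorem, $f$ is within $1/n$ in $C^2[-3,3]$ of a polynomial of degree at most $M_1/2$. Expand this polynomial in the $T_j$ and use (6). We get
$$\Big|\operatorname{Tr}f(X_\tau)-n\int f\,d\mu_{sc}\Big|\le Cn^{6\varepsilon}\ell^{-2}, \tag{7}$$
where $\mu_{sc}$ is the semicircle law. Smoothed step functions now show that each ordered eigenvalue is within $CM_1^{-1/3}$ of its semicircle quantile. By (4), the same statements hold for a stationary process.

**Step 3: coupling.** The ordered eigenvalues follow Dyson Brownian motion [AGZ10, §4.3]:
$$dx_k=\frac2{\sqrt n}\,db_k+\Big(\frac2n\sum_{l\ne k}\frac1{x_k-x_l}-x_k\Big)d\tau .$$
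As in [BEYY16], let $y$ solve this equation with the same Brownian motions, starting at time $r$ from an independent GOE spectrum. Then $v=x-y$ satisfies
$$\frac d{d\tau}|v|^2\le-\frac2n\sum_{k\ne l}\frac{(v_k-v_l)^2}{(x_k-x_l)(y_k-y_l)} .$$

Split the indices into $L=\lfloor n^{9\varepsilon}\rfloor$ consecutive blocks $I$ of nearly equal size. Let $\bar v_I$ be the mean of $v$ on $I$, and let $V_I=\sum_{k\in I}(v_k-\bar v_I)^2$. By Step 2, each block has diameter $O(L^{-2/3})$ in both configurations. Therefore
$$\frac d{d\tau}|v|^2\le-c'L^{1/3}\sum_IV_I .$$

Choose $f_I$ so that $f_I'$ is a bump with values in $[0,1]$, equal to 1 on the quantiles of the middle third of $I$ and supported on those of the middle two thirds. By (7) and Taylor's formula,
$$\Big|\sum_{k\in I}f_I'(y_k)v_k\Big|\le Cn^{6\varepsilon}L^2+CL\sum_{k\in I}v_k^2 .$$
The weights $f_I'(y_k)$ have sum comparable to $n/L$, and $L\max_k|v_k|=o(1)$. By Cauchy–Schwarz,
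$$|I|\bar v_I^2\le CV_I+n^{C\varepsilon-1}+o(1)\sum_{k\in I}v_k^2 .$$
Summing over $I$ gives $|v|^2\le C\sum_IV_I+n^{C\varepsilon-1}$. Here and below, the constants in exponents are absolute.

Since $L^{1/3}s$ has order $n^\varepsilon$, Gronwall's inequality applies. At time $r+s/3$, the event $\mathcal C=\{|x-y|^2\le n^{C\varepsilon-1}\}$ has probability $1-o(1)$.

**Step 4: the second moment.** Regard $x$ and $y$ as diagonal matrices. The likelihood ratio of the Gaussians $\mathsf P_{s/3}(x,\cdot)$ and $\mathsf P_{s/3}(y,\cdot)$ has second moment at most $\exp(n|x-y|^2/s)$. This is the computation of [Wei16], used here as in the Harnack inequality of [Wan97].

Since $y$ is a GOE spectrum, Cauchy–Schwarz gives, for every invariant function $h$,
$$|\mathbb E[1_{\mathcal C}\mathsf P_{s/3}h(x)]|\le e^{n^{C\varepsilon}}\big(\mathbb E\,\mathsf P_{s/3}(h^2)(y)\big)^{1/2}=e^{n^{C\varepsilon}}\|h\|_{L^2(\mathbb Q_n)} .$$
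So this functional is represented by an invariant density $\rho$ with $\|\rho\|_2\le e^{n^{C\varepsilon}}$. By reversibility, $\mathbb P_n$ is within $o(1)$ of $(\mathsf P_{s/3}\rho)\mathbb Q_n$.

The part of the Hermite expansion of $\mathsf P_{s/3}\rho$ above degree $n^\delta$ has norm at most $\exp(n^{C\varepsilon}-n^\delta s/3)=o(1)$. The rest is an invariant polynomial of degree at most $n^\delta$. It is therefore a polynomial in $(Z_m)_{m\le n^\delta}$. ☐

### 4.2 A Gaussian Component

Each $D_i$ commutes with a matrix of determinant $-1$, so we may take $O_i\in SO(n)$. We first show that rotating the summands moves $H$ in every traceless direction. The reduction to projections below follows [Has07].

**Lemma 4.3.** *With probability $1-e^{-\Omega(n)}$, every traceless symmetric $Z$ satisfies $\sum_i\|[A_i,Z]\|_F^2\ge c\|Z\|_F^2$.*

*Proof.* By (R1), there are $a_i\le1$ with $\sum_i(1-a_i)>1$, and $\ell>0$, such that for large $n$ every interval of length $\ell$ contains at most $a_in$ eigenvalues of $D_i$.

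Fix $r\le n/2$ and put $N=r(n-r)$. By [Sza82], the covering number of the rank $r$ projections at Frobenius radius $\epsilon\sqrt r$ lies between $(c/\epsilon)^N$ and $(C/\epsilon)^N$. In particular, a ball of this radius has Haar measure at most $(C\epsilon)^N$.

Suppose that a rank $r$ projection $\Pi$ satisfies $\|[D_i,\Pi]\|_F\le\epsilon^2\sqrt r$. Group the eigenvalues $d_k$ of $D_i$ using a randomly shifted grid of mesh $\ell$. The part of $\Pi$ outside the diagonal blocks has expected squared norm at most
$$\ell^{-1}\sum_{k,l}|d_k-d_l|\Pi_{kl}^2\le\epsilon^2r/\ell .$$
So for some shift, $\Pi$ is within $C\epsilon\sqrt r$ of a block diagonal projection of rank $r$.

There are at most $n^C$ choices of blocks and block ranks. If the sizes are $n_j$ and the ranks are $r_j$, concavity of $u(1-u)$ gives $\sum_jr_j(n_j-r_j)\le a_iN$. Hence these $\Pi$ are covered by $n^C(C/\epsilon)^{a_iN}$ balls of radius $C\epsilon\sqrt r$.

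Take a union bound over a net. The probability that some $\Pi$ satisfies $\|[A_i,\Pi]\|_F\le\epsilon^2\sqrt r$ for all $i$ is at most
$$(C/\epsilon)^N\prod_in^C(C/\epsilon)^{a_iN}(C\epsilon)^N\le n^Ce^{-N},$$
for a small constant $\epsilon$. Sum over $r$.

In an eigenbasis of $Z$, our quadratic form is the Dirichlet form of the graph with weights $\sum_i(A_i)_{kl}^2$. This graph has bounded weighted degrees. We have shown that its edge expansion is at least $\epsilon^4/2$. Cheeger's inequality finishes the proof. ☐

It is convenient to work on the compact manifold $\mathcal X=(\mathbb R/2\pi\mathbb Z)\times SO(n)^d$. Give the first coordinate $y$ a density $e^{n^2S_0(y)}$. Here $S_0$ is a normalizing constant plus a fixed smooth function that equals $-y^2/2$ on $[-1,1]$ and is at most $-1/2$ elsewhere. Replace $\xi/n$ by a smooth periodic function that equals $y$ on $[-1,1]$. This changes the law of $Y$ by $e^{-\Omega(n^2)}$.

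The next lemma is a standard use of Malliavin's integration by parts.

**Lemma 4.4.** *Let $V$ be a smooth map to $\mathbb R^N$, $N\le n^2$, defined on $\mathcal X$ or on the GOE probability space. Suppose that on the $n^{-C}$-neighborhood of a set $\mathcal U$, the following are bounded by $n^C$: the map $V$, its first two derivatives, $(dV\,dV^\top)^{-1}$, and the gradient of the log-density. Let $\mathsf P_s$ be the Ornstein–Uhlenbeck semigroup of a centered Gaussian with covariance between $n^{-C}I$ and $n^CI$. Then, for continuous $h$ with $|h|\le1$,*
$$|\mathbb Eh(V)-\mathbb E\mathsf P_sh(V)|\le2\mathbb P(\mathcal U^c)+n^{C'}\sqrt s .$$

*Proof.* Take an $n^C$-Lipschitz cutoff $\chi$ that equals 1 on $\mathcal U$ and is supported in the neighborhood. Integrating by parts along $dV^\top(dV\,dV^\top)^{-1}\mathbf e_k$ gives $|\mathbb E[\chi\,\partial_kf(V)]|\le n^{C'}\|f\|_\infty$. So the derivative of $\mathbb E[\chi\mathsf P_sh(V)]$ in $s$ is at most a power of $n$ times $\|\nabla\mathsf P_sh\|_\infty$. This in turn is at most a power of $n$ times $s^{-1/2}$. Integrate in $s$. ☐

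**Proposition 4.5.** *The matrix $Y=\varphi(\hat H)$ satisfies condition (i) of Lemma 4.1.*

The idea of reversing the heat flow comes from [EPRSY10], where it is applied to independent entries. Here we reverse it on $\mathcal X$, using a calculus of trace functions in the spirit of [FG16].

*Proof.* **A class of functions.** A *word* is a product $w=e^{iky}e^{iu_1\cdot A}\cdots e^{iu_p\cdot A}$, where $k\in\mathbb Z$, $u_l\in\mathbb R^d$ and $u\cdot A=\sum_ju_jA_j$. Its length is $|w|=|k|+\sum_l|u_l|$. A *monomial* is an expression $w_0\operatorname{tr}(w_1)\cdots\operatorname{tr}(w_m)$.

Let $\mathcal A$ consist of the integrals of monomials, with $m$ bounded, against complex measures $\nu_n$ satisfying
$$\int\Big(1+\sum_l|w_l|\Big)^pd|\nu_n|\le(\log n)^{O_p(1)}\quad\text{for every }p .$$
We identify scalars with multiples of $I$. Words are unitary, so elements of $\mathcal A$ have polylogarithmic operator norm. The class is closed under sums, products, transposition, $\operatorname{tr}$ and $\partial_y$. By Fourier inversion it contains every fixed smooth function of $A_j$, of $y$ or of $\hat H$.

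For antisymmetric $E$, let $\nabla^j_E$ be the derivative along $O_j\mapsto e^{sE}O_j$. These vector fields are divergence free. For $M\in\mathcal A$, Duhamel's formula writes $\nabla_E^jM$ as an integral of terms $aEb$ and $a\operatorname{tr}(Eb)$, with $a,b$ monomials. The new measure obeys the same kind of bound, since differentiating a word costs a factor proportional to its length.

Summing over the basis $E=\mathbf e_k\mathbf e_l^\top-\mathbf e_l\mathbf e_k^\top$, $k<l$, we have
$$\sum_EE^\top ME=(\operatorname{Tr}M)I-M^\top,\qquad\sum_EE^\top\operatorname{Tr}(EM)=M-M^\top. \tag{8}$$
Consider a vector field $v=v_0\partial_y+\sum_j\nabla^j_{E_j}$ with $v_0,E_j\in\mathcal A$. It follows that $n^{-2}\operatorname{div}v\in\mathcal A$, and that $vS\in\mathcal A$ for every scalar $S\in\mathcal A$.

**Lifting directions.** Let $\mathrm{ad}_j=[A_j,\cdot]$, and put
$$\mathcal M=\frac1d\sum_je^{-\mathrm{ad}_j^2},\qquad p(x)=\frac{1-e^{-x^2}}{d\cdot x},\qquad L=\lceil\log^2n\rceil .$$
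For symmetric $Z$, let $Z'=(D\varphi(\hat H))^{-1}Z$, and define the vector field
$$\partial_Z=(\operatorname{tr}Z')\,\partial_y+\sum_j\nabla^j_{E_j(Z)},\qquad E_j(Z)=-p(\mathrm{ad}_j)\sum_{k<L}\mathcal M^kZ' .$$
The matrix $E_j(Z)$ is antisymmetric because $p$ is odd.

Both $Z'$ and $E_j(Z)$ are integrals of terms $wZw'$, with the bounds required in $\mathcal A$. For $Z'$, apply Fourier inversion to the smooth function $(x-x')/(\varphi(x)-\varphi(x'))$. For $E_j$, let $\gamma\sim\mathcal N(0,2)$ and use
$$e^{-x^2}=\mathbb Ee^{i\gamma x},\qquad p(x)=-\frac id\,\mathbb E\int_0^\gamma e^{isx}ds .$$
In particular, $\mathcal M^k$ is an *average* of conjugations by words whose lengths have moments polynomial in $k$. This is why nothing grows exponentially in $L$.

For $|y|\le1$, the sum telescopes:
$$\partial_Z\hat H=Z'-\mathcal M^L(Z')^\circ .$$
Call a point good if $|y|\le1$ and Lemma 4.3 holds there with $c/4$ in place of $c$. At good points, $0\preceq\mathcal M\preceq1-c'$ on traceless symmetric matrices. Therefore
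$$\|\partial_ZY-Z\|_F\le Ce^{-c'L}\|Z\|_F . \tag{9}$$
At all other points the left side is $O(\|Z\|_F)$.

**The reverse flow.** For a real scalar $S\in\mathcal A$, define the symmetric matrix $\Xi_S$ by
$$\tfrac n2\operatorname{Tr}(Z\,\Xi_S)=-\operatorname{div}\partial_Z-n^2\partial_ZS\qquad\text{for all constant }Z .$$
By (8), $\Xi_S\in\mathcal A$. It is affine in $S$. Put
$$v_S=\partial_{Y-\Xi_S},\qquad \mathcal R(S)=-n^{-2}\operatorname{div}v_S-v_SS .$$
Then $\mathcal R$ is a polynomial map of degree two on the scalars of $\mathcal A$.

Solve $\partial_sS=\mathcal R(S)$ as a formal power series starting from $S_0$, and truncate at a fixed order $k_1$. This gives functions $S_s$ with
$$|\partial_sS_s-\mathcal R(S_s)|\le s^{k_1}(\log n)^{O(1)}\quad\text{on }\mathcal X .$$

Let $\Psi_s$ be the flow of the time-dependent field $v_{S_s}$, and let $\rho_s$ be the density obtained by pushing $e^{n^2S_0}$ forward. Along the flow, $\log\rho_s$ has derivative $-\operatorname{div}v_{S_s}$. So does $n^2S_s$, up to $n^2$ times the error above. Given $k$, we can therefore choose $k_1$ so that
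$$\rho_s=(1+O(n^{-k}))e^{n^2S_s}\qquad(s\le t=n^{-\varepsilon}).$$
In this time $y$ and the $A_j$ move by $t(\log n)^{O(1)}=o(1)$ in operator norm. So $\rho_s$ gives mass $1-e^{-\Omega(n)}$ to good points.

Let $f$ have two bounded derivatives. Integrate $\partial_Z[(D_Zf)(Y)]$ by parts against $e^{n^2S_s}$, and sum over an orthonormal basis of directions $Z$. By (9), the integrals of $\frac2n\Delta f(Y)$ and $\langle\nabla f(Y),\Xi_{S_s}\rangle$ agree up to $O(n^{C-k}\|f\|_{C^2})$, with $C$ absolute. Put $Y^s=Y\circ\Psi_s$. Applying (9) once more,
$$\frac d{ds}\mathbb Ef(Y^s)=-\mathbb E\,\mathcal Gf(Y^s)+O(n^{C-k}\|f\|_{C^2}). \tag{10}$$

By Lemma 4.3, Lemma 4.4 applies to $V=Y$. So for $s_0$ a sufficiently negative power of $n$,
$$\mathbb Eh(Y)=\mathbb E\mathsf P_{s_0}h(Y)+O(1/n)\qquad(|h|\le1).$$
For $s\ge0$ we have $\|\mathsf P_{s_0+s}h\|_{C^2}\le n^C/s_0$. So if $k$ is large, (10) shows that $\mathbb E\mathsf P_{s_0+s}h(Y^s)$ has derivative $O(1/n)$ in $s$. The matrix $X=Y^{t-s_0}$ satisfies (i). ☐

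### 4.3 Fluctuations of the Traces

The covariance $\sigma$ was found in [PV07] for two unitarily rotated summands. We need a quantitative version for real matrices. Its first step follows the approach of [Kar15].

**Proposition 4.6.** *The forms $b_n$ and $\sigma$ extend to smooth functions and depend only on their restrictions to $J$. There is a $k_0$ such that the following holds, with $\|\cdot\|$ the $C^{k_0}$ norm. If $\Phi$ is a smooth function of $\operatorname{Tr}h_1(H),\dots,\operatorname{Tr}h_N(H)$, then*
$$\Big|\mathbb E\Big[\Big(\operatorname{Tr}f(H)-n\!\int\! f\,d\mu-b_n(f)\Big)\Phi\Big]-\sum_j\sigma(f,h_j)\mathbb E\,\partial_j\Phi\Big|\le\frac{C\|f\|}n\Big(\|\Phi\|_{L^2}+\sum_j\|h_j\|\|\partial_j\Phi\|_{L^2}\Big).$$

*Proof.* Let $z,z'$ be bounded and nonreal, and put $\eta=\min(1,|\operatorname{Im}z|,|\operatorname{Im}z'|)$. A prime on a function of $z$ means evaluation at $z'$, and a dot means $d/dz$. We write $U\approx V$ if $\|U-V\|_{L^p}\le C_p\eta^{-C}/n$ for all $p$. Such statements will be trivial for $\eta\le n^{-c}$, so assume $\eta>n^{-c}$.

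A 1-Lipschitz function on $SO(n)^d$ is subgaussian with variance $O(1/n)$ [AGZ10, §4.4]. So each normalized trace below is $\approx$ its expectation.

**The basic identity.** Fix $i$, and write $A=A_i$ and $R=(z-H)^{-1}$. For $\omega$ at a fixed positive distance from the spectrum of $A$, put $Q=(\omega-A)^{-1}$ and define $K$ by $R=Q+QKQ$.

Rotate all the summands other than $A$ by $e^{sE}$. This preserves the measure, and the derivative of $K$ is
$$(1+KQ)EK-KE(1+QK).$$
Let $a,b$ denote functions of $A$ with norm $O(\eta^{-C})$. The derivative of $\Phi\operatorname{tr}(aE^\top K)$ has mean zero. Summing over $E$ with (8) gives
$$\mathbb E\,\Phi\Big\{(1+\operatorname{tr}KQ)\operatorname{Tr}(aK)-\operatorname{Tr}K\operatorname{tr}(a+aQK)+\operatorname{tr}(a[K,Q]K)\Big\}=2\,\mathbb E\operatorname{tr}(a[A,B]K), \tag{11}$$
where $B=\sum_j\partial_j\Phi\cdot\frac{dh_j}{dx}(H)$.

**One resolvent.** First take
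$$\omega=\tilde\omega_i=\frac{1+\mathbb E\operatorname{tr}A_iR}{\mathbb E\operatorname{tr}R},$$
so that $\mathbb E\operatorname{tr}KQ=0$. Suppose that $u=\max_i|\tilde\omega_i-\omega_i|$ is below a small constant.

Use (11) with $\Phi=1$. The choice $a=Q$ gives $\operatorname{tr}K\cdot\operatorname{tr}R\approx0$. Since $|\operatorname{tr}R|\ge c\eta$, we get $\operatorname{tr}K\approx0$. A general $a$ then gives
$$\operatorname{tr}(aK)\approx0 . \tag{12}$$
In particular $\mathbb E\operatorname{tr}R\approx g_i(\tilde\omega_i)$, by admissibility. Also $\sum_i\tilde\omega_i=z+(d-1)/\mathbb E\operatorname{tr}R$. So $\tilde\omega$ solves the system
$$\omega_i=z+\sum_{j\ne i}\big(1/g_j(\omega_j)-\omega_j\big) \tag{13}$$
up to $O(\eta^{-C}/n)$.

The subordination functions solve (13) exactly. The Jacobian there is $I-\Lambda(z,z)$, whose inverse is $O(1/\eta)$ by (R4). Hence $u\le C\eta^{-C}(1/n+u^2)$. On $|\operatorname{Im}z|\ge1$ we have $u=o(1)$ by asymptotic freeness. Continuity in $\operatorname{Im}z$ gives $u\approx0$. So (12) also holds with $\omega=\omega_i(z)$, which we use from now on.

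**Two resolvents.** Apply the same rotation to $\operatorname{tr}(aE^\top KbK')$, and use (8) and (12). This gives $\operatorname{tr}(aKbK')\approx\operatorname{tr}a\cdot\operatorname{tr}(KbK')$. Exchanging the roles of $K$ and $K'$, we obtain
$$\operatorname{tr}(aKbK')\approx s_i\operatorname{tr}a\operatorname{tr}b,\qquad s_i(z,z')=\mathbb E\operatorname{tr}KK' . \tag{14}$$

Multiply $(z'-z)RR'=R-R'$ by $Q^{-1}$ on the left and $Q'^{-1}$ on the right, and take the trace. Since $\operatorname{tr}QQ'\approx gg'(1+\alpha_i)$,
$$(z-z')\big(1+gg'(1+\alpha_i)s_i\big)\approx\omega_i-\omega_i' .$$
By (1) and (2), the exact solution of this equation is $gg's_i=-\partial_{\alpha_i}\log\Theta$.

We must justify dividing by $(z-z')(1+\alpha_i)$. For fixed $z'$, the function $1+\alpha_i$ is analytic and uniformly bounded on a fixed neighborhood of $\{|w|\ge1\}$, and it equals 1 at infinity. By Jensen's formula it has boundedly many zeros in a smaller neighborhood. So there is a circle around $z$, of radius between $\eta/4$ and $\eta/2$, on which the divisor has modulus at least $c\eta^C$. The maximum principle gives
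$$gg's_i\approx-\partial_{\alpha_i}\log\Theta . \tag{15}$$

**Combining the summands.** By (1), $z-H=\sum_iQ_i^{-1}-(d-1)F$. Multiplying by $R$ and taking the trace gives
$$\sum_i\operatorname{Tr}(Q_iK_i)=(d-1)F(\operatorname{Tr}R-ng).$$
Also $\operatorname{Tr}(Q_i^2K_i)=\operatorname{Tr}R-ng-\delta_i$. Put $a_i=-\frac d{dz}(FQ_i)=F\dot\omega_iQ_i^2-\dot FQ_i$. Since $\sum_i\dot\omega_i=1+(d-1)\dot F$, we have exactly
$$\operatorname{Tr}R-ng=\sum_i\dot\omega_i\delta_i+g\sum_i\operatorname{Tr}(a_iK_i). \tag{16}$$

We have $\operatorname{tr}a_i\approx0$, $\operatorname{tr}(a_iQ_i')\approx-g'\partial_z\alpha_i$, and $[A_i,R']=[Q_i',K_i']$. So (14) and (15) give
$$g\sum_i\operatorname{tr}(a_i[A_i,R']K_i)\approx\partial_z\log\Theta(z,z').$$
Setting $z'=z$ also gives $-g\sum_i\operatorname{tr}(a_i[K_i,Q_i]K_i)\approx\frac12\frac d{dz}\log\Theta(z,z)$.

Now substitute into (11) with $a=a_i$, and use (12) and (16). The Helffer–Sjöstrand formula writes $f$ and $dh_j/dx$ as integrals of resolvents, against measures that integrate $\eta^{-C}$ at the cost of a $C^{k_0}$ norm. This proves the inequality, with forms that are bounded in $C^{k_0}$ and that agree with $b_n$ and $\sigma$ on polynomials.

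Finally, use (R4) to separate $\log(1-1/ww')$ from $\log\Theta$, and move the contours to the unit circle. Viewing $f$ and $h$ as functions of $\theta$, we get
$$b_n(f)=\frac{f(e_-)+f(e_+)}4+\int f\rho_n\,d\theta,\qquad \sigma(f,h)=-\frac1{2\pi^2}\iint\big(\log|e^{i\theta}-e^{i\theta'}|+\rho(\theta,\theta')\big)\,df\,dh . \tag{17}$$
Here $\rho_n$ and $\rho$ are smooth periodic functions, uniformly in $n$. By density of the polynomials, (17) holds for all smooth $f$ and $h$. ☐

**Lemma 4.7.** *The numbers $\beta_m$ and $\Sigma_{jm}-2m\delta_{jm}$ decay faster than every power of the indices, uniformly in $n$. Moreover $\Sigma\succeq c\operatorname{diag}(2m)$.*

*Proof.* We have $f_m=2\cos m\kappa(\theta)$. Change variables from $\theta$ to $\kappa$ in (17). This changes the logarithmic kernel by a smooth function. The endpoint term gives $1_{m\text{ even}}$, and the logarithmic kernel gives $2m\delta_{jm}$. The remaining terms, including $\int f_m'\,d\mu$, are Fourier coefficients of smooth functions. This proves the first claim.

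So $\Sigma$, normalized by $\operatorname{diag}(2m)$, is the identity plus a compact operator. By Proposition 4.6, $\sigma(f,f)=\lim\operatorname{Var}\operatorname{Tr}f(H)\ge0$. It therefore suffices to rule out a null vector $(a_m)$.

Such a vector decays rapidly, so $f=\sum_ma_mf_m$ is smooth on $J$. It satisfies $\sigma(f,f)=0$ and $\int f'\,d\mu=0$. Extend $f$ smoothly and let $u=\operatorname{Tr}f(H)$. On $SO(n)^d$,
$$\mathbb E\sum_i\|[A_i,f'(H)]\|_F^2=\mathbb E|\nabla u|^2\le\sqrt{\operatorname{Var}u\cdot\operatorname{Var}\Delta u}.$$
By (8), $n^{-2}\Delta u$ is an integral of scalar monomials whose lengths have bounded moments. So it is $O(n^{-1/2})$-Lipschitz, and $\operatorname{Var}\Delta u=O(n^2)$.

The right side is thus $o(n)$. By Lemma 4.3, the left side is at least $n(c\operatorname{Var}_\mu f'-o(1))$. So $f'$ is constant on $J$, hence zero, and all the $a_m$ vanish. ☐

### 4.4 Proof of Theorem 3.2

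First we pass from $H$ to $\hat H$. Condition on $\xi$ and apply Proposition 4.6 to the functions shifted by $\xi/n$. To the same accuracy, the only change is an extra term $\xi\int f'\,d\mu$ in the mean. Integrate this term by parts in $\xi$. The proposition then holds for $\hat H$, with a larger $k_0$ and with $\sigma(f,h)+\int f'\,d\mu\int h'\,d\mu$ in place of $\sigma(f,h)$.

Take $\Phi=1$ and a nonnegative $f$ that vanishes on $J$. For small $c>0$ this gives
$$\mathbb P(\|Y\|>2+n^{-2c})\le n^{-1/2}.$$
Cut off $T_m$ smoothly outside $[-2-m^{-2},2+m^{-2}]$, so that its $C^k$ norm is $O(m^{2k})$. Let $\tilde Z_m$ be the resulting statistics. Outside the event above, $\tilde Z_m(Y)=Z_m(Y)$ for all $m\le n^c$.

The variable $\tilde Z_m(Y)$ is subgaussian with variance $O(m^4)$, and its mean is $\beta_m+O(m^C/n)$. By Lemma 4.7, condition (ii) of Lemma 4.1 holds for small $c$. Condition (i) is Proposition 4.5. Fix a small $\delta>0$ and put $N=\lfloor n^\delta\rfloor$. We conclude that
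$$\|\mathbb P_n-p_n(Z_1,\dots,Z_N)\,\mathbb Q_n\|_{TV}\to0 . \tag{18}$$

Next we find the law of these $N$ traces by Stein's method. Let $V=(\tilde Z_m(Y)-\beta_m)_{m\le N}$, and let $\mathsf P_s$ now be the Ornstein–Uhlenbeck semigroup of $\mathcal N(0,\Sigma)$ on $\mathbb R^N$. For $|h|\le1$, Proposition 4.6 with $\Phi=\partial_m\mathsf P_sh$ gives
$$\Big|\frac d{ds}\mathbb E\mathsf P_sh(V)\Big|\le\frac{N^C}ne^{-s}(1+s^{-1}).$$
The integral from any fixed negative power of $n$ to infinity is $o(1)$.

Lemma 4.4 handles the remaining small values of $s$. Its nondegeneracy hypothesis follows from Lemma 4.3 and the identity
$$\langle\nabla Z_j,\nabla Z_m\rangle=jm\operatorname{Tr}(U_{j-1}U_{m-1})=jm\big(n\delta_{jm}+O(N^C\log n)\big), \tag{19}$$
which holds on $\mathcal E$. So under $\mathbb P_n$, the vector $(Z_m)_{m\le N}$ is within $o(1)$ in total variation of the first $N$ coordinates of $\Gamma_n=\mathcal N(\beta,\Sigma)$.

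The same argument applies under $\mathbb Q_n$, with $\Gamma=\bigotimes_m\mathcal N(0,2m)$ in place of $\Gamma_n$. There Proposition 4.6 is replaced by the identity
$$\mathbb E[\Phi\,\mathcal G\tilde Z_m]=-\tfrac2n\mathbb E\langle\nabla\tilde Z_m,\nabla\Phi\rangle,$$
together with (3), (4) and (19).

By Lemma 4.7 and the Feldman–Hájek theorem, $\Gamma_n$ is equivalent to $\Gamma$. The martingale $\ell_{n,k}$ converges in $L^1(\Gamma)$ to the positive density $\ell_{n,\infty}$. The means $\beta$ range over a relatively compact subset of the Cameron–Martin space, and $\Sigma$ does not depend on $n$. So the densities $\ell_{n,\infty}$ lie in a compact set of positive functions in $L^1(\Gamma)$, and the convergence is uniform in $n$.

The total variation norm of $q(Z_1,\dots,Z_N)\mathbb Q_n$, for any function $q$, equals that of its image under $(Z_1,\dots,Z_N)$. Combining this with (18) and the two Gaussian approximations gives, for fixed $k$ and $T$,
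$$\|\mathbb P_n-\min(\ell_{n,k},T)\,\mathbb Q_n\|_{TV}\le\|\ell_{n,\infty}-\min(\ell_{n,k},T)\|_{L^1(\Gamma)}+o(1).$$
The first term on the right is uniformly small for large $k$ and $T$. This proves the statement about the likelihood ratio.

The approximating density is bounded, so $\mathbb P_n\triangleleft\mathbb Q_n$. Also $\sup_n\Gamma(\ell_{n,\infty}<\epsilon)\to0$ as $\epsilon\to0$, so $\mathbb Q_n\triangleleft\mathbb P_n$. Applying the map $Y\mapsto\varphi^{-1}(Y)^\circ$ gives the last claim. ☐

### 4.5 Examples and Corollaries

*Proof of Lemma 2.3.* Condition (R1) is clear in both cases.

(b) Put $q=2k+\ell-1$ and $v=\sqrt q\,w$, so that $z=v+q/v$. Then (1) is solved by $F=v-1/v$, with $\omega_i=v$ for the two-point laws and $\omega_i=v+1/v$ for the arcsine laws. So $\mu$ is the Kesten–McKay law of degree $q+1\ge3$, and (R2) and (R3) hold. With $u=1/(qww')$, formula (2) gives
$$\Theta=(1+u)^{k+\ell-1}(1-u)^{-k}(1-1/ww').$$
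This proves (R4).

(a) For two such measures, [BES20a] proves (R2). It also shows that the subordination functions extend continuously to the real line, with finite values, and stay away from the supports. By induction this applies to $\mu_i$ and the free convolution of the other measures. So all our functions are continuous on $\{|w|\ge1\}$. By reflection they are analytic for $|w|>1$.

By (13),
$$(I-\Lambda(z,\bar z))\operatorname{Im}\omega=(\operatorname{Im}z)\mathbf 1 . \tag{20}$$
For bounded $w$ in the upper half-plane, (R2) gives $\operatorname{Im}\omega_i\le\operatorname{Im}F\le C\operatorname{Im}w$. So the Perron eigenvalue $\varrho(z)$ of the irreducible nonnegative matrix $\Lambda(z,\bar z)$ satisfies
$$\varrho(z)\le1-c(1-|w|^{-2}). \tag{21}$$

By Cauchy–Schwarz, $|\alpha_i(z,z')|^2\le\alpha_i(z,\bar z)\alpha_i(z',\bar z')$. Hence $\Lambda(z,z')$ has spectral radius at most $\sqrt{\varrho(z)\varrho(z')}$. So $\Theta=0$ forces $|w|=|w'|=1$ and equality in every Cauchy–Schwarz inequality. Equality forces $\omega_i(z)=\overline{\omega_i(z')}$ for all $i$, because $\mu_i$ has infinite support. By (1), this means $w'=\bar w$.

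In particular, the Jacobian of (13) is invertible for $w\ne\pm1$. The implicit function theorem continues the $\omega_i$ analytically at those points.

At $w=\pm1$, Perron–Frobenius shows that (13) defines a smooth curve in $(z,\omega)$ with local coordinate $\omega_1$. On this curve, $z-e_\pm$ vanishes to some order $j$. If $j=1$, then $g$ is analytic at the edge. If $j\ge2$, the density of $\mu$ vanishes there with exponent $1/j$. So (R2) forces $j=2$, and the $\omega_i$ are analytic in $w$. This proves (R3).

By (20), $\Theta$ vanishes when $w'=\bar w$ and $|w|=1$. So it is divisible by $1-1/ww'$. The quotient does not vanish at these points, by (21) and the simplicity of the Perron eigenvalue. This proves (R4). ☐

*Proof of Corollary 3.3.* Add a summand with $D_{d+1}=\operatorname{diag}(\lambda,0,\dots,0)$ and $\mu_{d+1}=\delta_0$. Then $\omega_{d+1}=F$ and $\alpha_{d+1}=0$, while $\mu$ and $\Theta$ are unchanged. The real points of $\Omega_{d+1}$ are negative or at least $\lambda_c$. So the enlarged family is regular and admissible. Both matrices are therefore mutually contiguous with $\varphi^{-1}(G)^\circ$. ☐

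*Proof of Corollary 3.4.* Condition on the spectra of the matrices $O+O^\top$. We have $\mathbb E|\operatorname{Tr}O^m|\le Cm$ [DE01]. Expanding $f$ in Chebyshev polynomials shows that these spectra are admissible, with a random constant $C_0$ that is bounded in probability.

For fixed $C_0$, Theorem 3.2 holds along every sequence of admissible spectra, and hence uniformly over them. So we may average over the spectra. Both matrices are mutually contiguous with $\varphi^{-1}(G)^\circ$, where $\varphi$ comes from the Kesten–McKay law of degree $2k+\ell$. ☐
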